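# When maximum likelihood over the double exponential sieve has a closed form

Claude

*Autonomous unpublished manuscript*

The maximum likelihood estimator for the double exponential convolution sieve is studied at every value of the sieve parameter $\lambda$. For almost every sample we find the algebraic degree and the Galois group of its weights, and hence a necessary and sufficient condition for a solution in radicals. The formula of Walter and Blum is shown to hold whenever $\lambda$ times the least spacing exceeds $\log 2$, and this constant is sharp. For $n$ independent observations from a bounded continuous density, with $\lambda\to\infty$, the threshold for their formula is $\lambda\asymp n^{3/2}$, and the threshold for a solution in radicals is $\lambda\asymp n^{5/4}$. Limiting probabilities are obtained at both thresholds.

*Key words and phrases.* Convolution sieve, Laplace mixture, maximum likelihood, Galois group, spacings.

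## 1. Introduction

The nonparametric maximum likelihood estimator (MLE) of a mixing distribution is usually available only as the limit of an iteration. The same is true of the density estimators obtained from convolution sieves (Geman and Hwang, 1982). An exception was found by Walter and Blum (1984), who maximized

$$
\prod_{i=1}^n\int\frac{\lambda}{2}e^{-\lambda|x_i-\theta|}\,dF(\theta) \tag{1.1}
$$

over all distributions $F$. Their main theorem states that the maximizer is unique and is carried by the sample. If $\lambda\Delta\ge1$, where $\Delta$ is the least distance between two observations, it also states that every observation is an atom. They then give the weights as explicit rational functions of the $e^{\lambda x_i}$. For a sample from a continuous density, their condition requires $\lambda$ to be of order at least $n^2$.

Later work on (1.1) has dealt with convergence and computation. Scricciolo (2018) obtained Hellinger and Wasserstein rates. Xiong, Ju and Rao (2026) proved the reduction to the sample points for a bounded parameter set, found the weights by the EM algorithm, and allowed the scale to vary with $n$. We know of no earlier result that extends the closed form or shows where it must end.

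Algebraic obstructions are known for other likelihoods. Améndola, Drton and Sturmfels (2016) showed that estimates for finite normal mixtures are transcendental, and Hauenstein, Rodriguez and Sottile (2018) computed Galois groups of particular likelihood equations numerically. Our equations describe the critical points of a product of powers of linear forms, which were counted in general by Varchenko (1995). The count does not decide solvability by radicals. For that we use monodromy, in the manner of Harris (1979).

Here we remove the restriction on $\lambda$ and determine when a closed form exists. The atoms of the MLE fall into blocks, and each block has a degree that can be read from the ranks of its atoms. For almost every sample, the weights can be written in radicals exactly when no degree exceeds four (Theorem 3.1). For samples from a bounded continuous density, with $\lambda\to\infty$, this event has probability tending to one if and only if $\lambda/n^{5/4}\to\infty$ (Theorem 4.1). Thus the exponent 2 of Walter and Blum can be lowered to $5/4$, and no further.

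## 2. Two forms of the likelihood equations

Let $x_1<\dots<x_n$ and put $u_i=\lambda x_i$. We call $\delta_i=u_{i+1}-u_i$ the *spacings*. For $P\in\mathbb R^n$ let

$$
H(u)=\sum_jP_je^{-|u-u_j|},\qquad H_i=H(u_i).
$$

When all $H_i>0$, let

$$
\Lambda(P)=\sum_i\log H_i-\sum_jP_j,\qquad \Psi(u)=\sum_i\frac{e^{-|u-u_i|}}{H_i}. \tag{2.1}
$$

The first form of the equations is known. It combines the gradient condition of Lindsay (1983) with the reduction of Walter and Blum.

**LEMMA 2.1.** *The likelihood (1.1) has a unique maximizer $\hat F$. It has mass $p_j=P_j/n$ at $x_j$, where $P$ is the only nonzero vector satisfying*

$$
P_j\ge0,\qquad \Psi(u_j)\le1,\qquad P_j\{1-\Psi(u_j)\}=0\qquad(1\le j\le n). \tag{2.2}
$$

*Moreover $\sum P_j=n$, $\Psi\le1$ everywhere, and $H_i\ge1$ for every $i$.*

**PROOF.** The matrix $(e^{-|u_i-u_j|})$ is positive definite, so $\Lambda$ is strictly concave. It has a unique maximum over $P\ge0$, characterized by (2.2). There $\sum P_j=\sum P_j\Psi(u_j)=n$ and $1/H_i\le\Psi(u_i)\le1$.

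Off the sample we have $\Psi''=\Psi>0$, and $\Psi$ vanishes at infinity. Hence $\Psi<1$ off the sample. For any $F$, put $H_i^F=n\int e^{-|u_i-\lambda\theta|}dF(\theta)$. Then

$$
\sum_i\log(H_i^F/H_i)\le n\int\Psi(\lambda\theta)\,dF(\theta)-n\le0 .
$$

Equality forces $F$ to be carried by the sample with all $H_i^F=H_i$, and this determines $F$. ∎

The second form uses the values of $H$ at the atoms as unknowns. Fix a nonempty set of ranks $S=\{a_0<\dots<a_m\}$. For $1\le r\le m$ put

$$
d_r=a_r-a_{r-1},\qquad J_r=\{l:a_{r-1}<l<a_r\},\qquad \tau_r=\tanh\frac{u_{a_r}-u_{a_{r-1}}}2 .
$$

Set $J_0=J_{m+1}=\emptyset$ and $\tau_0=\tau_{m+1}=1$, and define

$$
c_r=\frac{\tau_r+\tau_{r+1}}2,\qquad \mu_r=\frac{1-\tau_r^2}{4\tau_r},\qquad
\rho_l=\frac{c_r\sinh(u_{a_r}-u_l)}{c_{r-1}\sinh(u_l-u_{a_{r-1}})}\quad(l\in J_r). \tag{2.3}
$$

Let $w_r=1$, except that $a_0-1$ is added to $w_0$ and $n-a_m$ is added to $w_m$.

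**LEMMA 2.2.** *The system*

$$
y_r=w_r+\sum_{l\in J_r}\frac{y_r}{y_r+\rho_ly_{r-1}}+\sum_{l\in J_{r+1}}\frac{\rho_ly_r}{y_{r+1}+\rho_ly_r},\qquad 0\le r\le m, \tag{2.4}
$$

*has exactly one positive solution, and it is nonsingular. Among real vectors supported by $S$, the function $\Lambda$ has a unique maximizer $P^S$, given by $H_{a_r}=y_r/c_r$ and*

$$
P_{a_r}=y_r+\mu_r(H_{a_r}-H_{a_{r-1}})+\mu_{r+1}(H_{a_r}-H_{a_{r+1}}). \tag{2.5}
$$

*If $S$ is the set of ranks of the atoms of $\hat F$, then $np=P^S$.*

**PROOF.** On an interval $[a,b]$ with no atom in its interior, $H''=H$. Therefore

$$
H(u)=\frac{H(a)\sinh(b-u)+H(b)\sinh(u-a)}{\sinh(b-a)},\qquad
\int_a^bH=\{H(a)+H(b)\}\tanh\frac{b-a}2 . \tag{2.6}
$$

Beyond the extreme atoms $H$ is a single exponential. With $y_r=c_rH_{a_r}$ we obtain $\sum P_j=\frac12\int H=\sum y_r$, and

$$
\Lambda=\text{const}+\sum_r(w_r\log y_r-y_r)+\sum_r\sum_{l\in J_r}\log(y_r+\rho_ly_{r-1}).
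$$

On the positive orthant this function has a negative definite Hessian, and it tends to $-\infty$ at the boundary and at infinity. Its critical equations are (2.4). Formula (2.5) follows from (2.6) and $2P_j=H'(u_j-)-H'(u_j+)$. The last assertion follows from (2.2). ∎

An observation that is not an atom will be called *omitted*. Cut the sequence $a_0,\dots,a_m$ between $a_{r-1}$ and $a_r$ whenever $d_r=1$, and call the pieces *blocks*. The system (2.4) splits into one system for each block. The *degree* of a block is the product of the $d_r$ inside it, and is one for a single atom. For example, $\{1,2,4,7,8,10\}$ has the blocks $\{1\}$, $\{2,4,7\}$ and $\{8,10\}$, of degrees 1, 6 and 2.

## 3. Solving the likelihood equations by radicals

The coefficients of (2.4) and (2.5) belong to the field

$$
K=\mathbb Q(E_1,\dots,E_n),\qquad E_i=e^{\lambda x_i}.
$$

The weights found by Walter and Blum lie in $K$. We say that $\hat F$ has a *closed form* if all its weights are expressible by radicals over $K$. For each $\lambda$, the $E_i$ are algebraically independent over $\mathbb Q$ for Lebesgue almost every sample.

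**THEOREM 3.1.** *Let $\lambda>0$ and $x_1<\dots<x_n$ be arbitrary, and let $D_1,\dots,D_b$ be the degrees of the blocks of $\hat F$.*

(i) *We have $[K(p_1,\dots,p_n):K]\le D_1\cdots D_b$. If every $D_j\le4$, then $\hat F$ has a closed form.*

(ii) *Suppose that the $E_i$ are algebraically independent over $\mathbb Q$. Then equality holds in (i), and the Galois group of the normal closure is the product of symmetric groups $\mathfrak S_{D_1}\times\dots\times\mathfrak S_{D_b}$. In particular, $\hat F$ has a closed form if and only if every $D_j\le4$.*

**REMARK 3.1.** Apart from single atoms, the blocks of degree at most four have rank differences $(2)$, $(3)$, $(4)$ or $(2,2)$. Each spans at most five observations. For the pattern $(2)$ with $w_r=w_{r+1}=1$, the solution is

$$
y_r=2-\theta,\qquad y_{r+1}=1+\theta,\qquad \theta=\frac1{\rho+\sqrt{\rho^2-\rho+1}}.
$$

**REMARK 3.2.** The atoms need not be known in advance. There are $O(n)$ possible blocks of degree at most four, counting separately those that come first or last, and each can be solved by itself.

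The condition $\Psi\le1$ can be checked within each block, the outer observations being assigned to the first and last blocks. Indeed, $\Psi$ equals one at the atoms and vanishes at infinity, $\Psi''=\Psi$ off the sample, and $\Psi'$ jumps by $-2/H_i$ at $u_i$. The sign of (2.5) involves only adjacent blocks. One pass from left to right, recording the admissible pairs of adjacent blocks, therefore either finds $\hat F$ or shows that some degree exceeds four.

**PROOF OF THEOREM 3.1.** By Lemma 2.2, $K(p)=K(y)$. A block with one atom has $y_r=w_r$. Consider any other block, renumber its atoms $0,\dots,m$, and put

$$
n_r=d_r-1\ge1,\qquad D=d_1\cdots d_m,\qquad W_r=w_r+\sum_{j>r}(n_j+w_j).
$$

Summing (2.4) gives the equivalent system

$$
y_r+\dots+y_m=W_r+\sum_{l\in J_r}\frac{y_r}{y_r+\rho_ly_{r-1}},\qquad 0\le r\le m. \tag{3.1}
$$

With denominators cleared, these equations have degrees $1,d_1,\dots,d_m$. By Bézout's theorem they have at most $D$ isolated solutions. The positive solution is nonsingular, so it is algebraic over $K$, and all its conjugates are isolated solutions. It therefore generates an extension of degree at most $D$. This proves (i).

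For (ii) we change variables. Let $\epsilon_r$ be the first of the $\rho_l$ with $l\in J_r$, and set

$$
\sigma_l=\rho_l/\epsilon_r,\qquad \eta_r=\epsilon_ry_{r-1}/y_r,\qquad B_r(\eta)=\sum_{l\in J_r}\frac1{1+\sigma_l\eta}.
$$

With $B_0=B_{m+1}=n_{m+1}=0$, the equations for $\eta_1,\dots,\eta_m$ are

$$
\eta_ry_r=\epsilon_ry_{r-1}\quad(1\le r\le m),\qquad\text{where}\quad y_r=w_r+B_r(\eta_r)+n_{r+1}-B_{r+1}(\eta_{r+1}). \tag{3.2}
$$

We now allow complex values. If no $\epsilon_r$ is zero, then no $y_r$ vanishes at a solution. To see this, let $s$ be the largest index with $y_s=0$. Then $y_0=\dots=y_s=0$, and either $s=m$ or $\eta_{s+1}=0$. In both cases $y_0+\dots+y_s=w_0+\sum_{j=1}^s(n_j+w_j)>0$, a contradiction.

For such $\epsilon$ the solutions thus form a fibre of the rational map $\eta\mapsto(\eta_ry_r/y_{r-1})_r$. They correspond to the solutions of (3.1) with nonzero coordinates and denominators. Since nonsingular solutions persist under perturbation, (3.2) has at most $D$ of them for every $\epsilon$. The main step is the following.

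**LEMMA 3.2.** *Fix $w_0,\dots,w_m>0$. In each $J_r$ let the $\sigma_l$ be $1,t,\dots,t^{n_r-1}$, with $t>0$ sufficiently small. The set $U$ of those $\epsilon\in\mathbb C^m$ for which (3.2) has $D$ nonsingular solutions is Zariski open and contains $0$. Continuation along loops in $U$ produces every permutation of these solutions.*

**PROOF.** *Step 1: the solutions at the origin.* At $\epsilon=0$ the system is triangular:

$$
\eta_r\{\beta_r+B_r(\eta_r)\}=0,\qquad \beta_m=w_m,\qquad
\beta_{r-1}=\begin{cases}w_{r-1},&\eta_r=0,\\ w_{r-1}+n_r+\beta_r,&\eta_r\ne0.\end{cases}
$$

All the $\beta_r$ are positive. The function $B_r$ has a negative derivative on the real line away from its poles. It takes the value $-\beta_r$ once between consecutive poles and once to the left of them all. Each equation therefore has $d_r$ simple roots, and we obtain a set $\Omega$ of $D$ nonsingular solutions.

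The set $U$ is open and constructible, hence Zariski open. Let $G$ be the group of permutations of $\Omega$ given by loops. Over $U\cap(\mathbb C\setminus\{0\})^m$ the solutions fill a Zariski open subset of $\eta$-space, which is connected. So $G$ is transitive.

Call $(\eta_2,\dots,\eta_m)$ the *tail* of an element of $\Omega$, and call a tail *full* if it has no zero coordinate. By the recursion, $\beta_1=W_1$ for full tails and $\beta_1<W_1$ for all others.

*Step 2: the first axis.* If only $\epsilon_1$ varies, the tails stay constant, and

$$
\epsilon_1=\varphi_{\beta_1}(\eta_1),\qquad \varphi_{\beta_1}(\eta)=\frac{\eta\{\beta_1+B_1(\eta)\}}{w_0+n_1-B_1(\eta)} .
$$

This rational function has degree $d_1$, so it has $2n_1$ critical points on the Riemann sphere, counted with multiplicity. Fix $1\le l\le n_1$ and substitute $\eta=t^{1-l}(1-\theta)/\theta$. As $t\to0$, locally uniformly for nonreal $\theta$,

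$$
t^{l-1}\varphi_{\beta_1}(\eta)\to\frac{(1-\theta)(\beta+\theta)}{\theta(\alpha+1-\theta)},\qquad \alpha=w_0+l-1,\quad\beta=\beta_1+n_1-l .
$$

The critical values of the limit are the roots of

$$
(\alpha+1)^2s^2+2(\alpha\beta-\alpha-\beta-1)s+(\beta+1)^2 .
$$

They are nonreal conjugates of modulus $(\beta+1)/(\alpha+1)$. As $l$ varies, Hurwitz's theorem accounts for all $2n_1$ critical points. For small $t$ these are therefore simple, with distinct nonreal critical values, and different values of $\beta_1$ have no critical value in common.

If $m=1$, the transitive group $G$ is generated by transpositions, so $G=\mathfrak S_D$. From now on let $m\ge2$.

*Step 3: transpositions.* We show that for each full tail, $G$ contains a transposition of two elements having that tail. Fix a critical point $\eta^*$ of $\varphi_{W_1}$, with value $s^*$. All the full tails branch over $s^*$ at once, and we must separate them.

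Put $\epsilon_2=\dots=\epsilon_m=z$. The last $m-1$ equations continue each tail analytically in $(\eta_1,z)$ near $(\eta^*,0)$. For a full tail set

$$
R_r=\sum_{j=r}^m\frac{z^{j-1}}{\eta_2\cdots\eta_j},
$$

where the term $j=1$ is one. Then $W_r+B_r(\eta_r)=y_r+\dots+y_m=y_1R_r$, so

$$
\epsilon_1=\frac{\varphi_{W_1}(\eta_1)}{R_1},\qquad W_r+B_r(\eta_r)=\{W_1+B_1(\eta_1)\}\frac{R_r}{R_1}. \tag{3.3}
$$

Take a second full tail, marked by tildes, which at $z=0$ first differs from the given one at index $k$. Let $\omega=\max_{2\le r<k}|\eta_r-\tilde\eta_r|$, with $\omega=0$ if $k=2$. For all $r$,

$$
R_r-\tilde R_r=O(|z|\omega+|z|^{k-1}).
$$

Since $B_r'\ne0$ at the roots in Step 1, the second part of (3.3) gives the same bound for $\omega$. Hence $\omega=O(|z|^{k-1})$. It follows that, uniformly for $\eta_1$ near $\eta^*$,

$$
R_1/\tilde R_1=1+Cz^{k-1}+O(|z|^k).
$$

Here $C\neq0$ is the value of $(\eta_2\cdots\eta_k)^{-1}-(\tilde\eta_2\cdots\tilde\eta_k)^{-1}$ at $z=0$, which does not depend on $\eta_1$.

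A nondegenerate critical value of an analytic function is locally Lipschitz in that function for the supremum norm. The critical values of $\varphi_{W_1}/\tilde R_1$ and $\varphi_{W_1}/R_1$ near $s^*$ therefore have ratio $1+Cz^{k-1}+O(|z|^k)$. They are distinct for small $z\ne0$.

At $z=0$, all the other solutions over a small disc about $s^*$ are nonsingular, by Step 2. None lies at infinity or at a pole of $B_1$, because $\varphi_{\beta_1}$ is infinite or real at those points. These solutions remain nonsingular for small $z$.

Join $0$ to the boundary of the disc by a fixed path in the first axis within $U$. For small $z\neq0$, move from the origin to $(0,z,\dots,z)$, let $\epsilon_1$ follow this path, circle one of the separated critical values, and return. Exactly two solutions are exchanged. Their tails stay close to the chosen full tail throughout, which proves the claim.

*Step 4: induction on $m$.* Partition $\Omega$ into $\Omega_0,\dots,\Omega_{n_m}$ according to the value of $\eta_m$, with $\eta_m=0$ on $\Omega_0$. In the hyperplane $\epsilon_m=0$, each $\Omega_j$ is the solution set of a system (3.2) with $m-1$ equations and positive weights. By induction, loops in this hyperplane induce all permutations of $\Omega_j$. These loops may be taken in $U$, since a loop can be moved off a proper algebraic subset. Conjugating the transpositions of Step 3, we find that $G$ contains every transposition within $\Omega_j$, for each $j\ge1$.

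Now vary only $\epsilon_m$. The solutions with $\eta_{m-1}\ne0$ have $y_{m-1}=0$ and stay fixed. For those with $\eta_{m-1}=0$, the last equation expresses $\epsilon_m$ as a rational function of $\eta_m$ of degree $d_m$, and its sheets are permuted transitively. So for every $j$, some element of $G$ fixes a point of $\Omega_1$ and sends another point of $\Omega_1$ into $\Omega_j$.

Form the graph on $\Omega$ whose edges are the transpositions in $G$. The group permutes its components transitively, so they have equal size. By the last paragraph, the component containing $\Omega_1$ meets every $\Omega_j$. It therefore contains $\Omega_1,\dots,\Omega_{n_m}$ and a point of $\Omega_0$, which is more than half of $\Omega$. The graph is connected, and $G=\mathfrak S_D$. ∎

We return to (ii). By the lemma, the rational map $(\eta,\sigma)\mapsto(\epsilon,\sigma)$ has degree $D$ and monodromy group $\mathfrak S_D$. For a dominant, generically finite map of irreducible complex varieties, the monodromy group equals the Galois group of the normal closure of the function field extension (Harris, 1979, Section I).

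Let $J$ be the union of the $J_r$ over all blocks, and let $k_0=\mathbb Q(E_i:i\notin J)$. For $l\in J_r$, writing $a=a_{r-1}$ and $a'=a_r$, we have

$$
\rho_l=\frac{c_rE_a}{c_{r-1}E_{a'}}\cdot\frac{E_{a'}^2-E_l^2}{E_l^2-E_a^2}. \tag{3.4}
$$

This is an invertible fractional linear function of $E_l^2$ over $k_0$, so the $\rho_l$ are algebraically independent over $k_0$. The positive solution in each block therefore generates a copy of the generic extension just studied.

Different blocks have disjoint sets of parameters, so their joint monodromy group is $\prod_j\mathfrak S_{D_j}$. Let $N$ be the normal closure of $\mathbb Q(\rho,y)$ over $\mathbb Q(\rho)$. Its Galois group contains this product and cannot be larger. The group is unchanged over the purely transcendental extension $K_0=k_0(\rho)$.

It remains to show that $NK_0\cap K=K_0$. The field $K$ is obtained from $K_0$ by adjoining the square roots $E_l$, $l\in J$. A larger intersection would contain a nonempty product of distinct $E_l$. By (3.4), for any $l$ in this product, $NK_0/K_0$ would then be ramified along both hyperplanes

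$$
\rho_l=-(c_r/c_{r-1})(E_{a'}/E_a)^{\pm1}.
$$

At least one of these two constants is transcendental, because their ratio is. But the ramification lies in the zero set of a nonzero polynomial in $\mathbb Q[\rho]$, and such a polynomial cannot vanish identically when $\rho_l$ is given a transcendental value.

Hence the group over $K$ is $\prod_j\mathfrak S_{D_j}$. The orbit of $y$ has $\prod_jD_j$ elements, and the group is solvable exactly when every $D_j\le4$. ∎

For $S=\{1,\dots,n\}$ we have $y_r=1$, and (2.5) is the formula of Walter and Blum. Let $a',a,b,b'$ be the values of $\tanh(\delta_j/2)$ for $j=i-2,\dots,i+1$, a missing spacing being taken as infinite. Then $H_i=2/(a+b)$, and the formula reads

$$
P_i=1-\frac1{a+b}\left[\frac{(1-a^2)(b-a')}{2a(a+a')}+\frac{(1-b^2)(a-b')}{2b(b+b')}\right]. \tag{3.5}
$$

Every observation is an atom if and only if all these numbers are positive.

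**COROLLARY 3.3.** *If $\lambda\Delta>\log2$, then every observation is an atom and $np_i$ is given by (3.5). For each $n\ge3$, the constant $\log2$ cannot be decreased.*

**PROOF.** The hypothesis gives $a',a,b,b'>1/3$. The bracket in (3.5) is nonincreasing in $a'$ and $b'$, and

$$
\frac{1-a^2}{2a(a+1/3)}\le3(1-a)\qquad(1/3\le a\le1).
$$

The bracket is therefore at most

$$
(1-a)(3b-1)+(1-b)(3a-1)=a+b-\tfrac12\{1+3(2a-1)(2b-1)\}<a+b .
$$

For equally spaced observations, (3.5) gives $P_1=1-(1-b)^2/(4b^2)$. This is zero at $\lambda\Delta=\log2$ and negative below it. ∎

## 4. The range of the sieve parameter

Now let the $x_i$ be the order statistics of an iid sample. Two constants will appear. Let $V$ be the volume of the set of $(\delta_1,\dots,\delta_4)\in(0,\infty)^4$ with the following property: if $S$ is the set of ranks of the atoms for five observations with these spacings, then $\{0\}\cup S\cup\{6\}$ has a block of degree at least five. We shall see that $0<V<\infty$. Put

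$$
\kappa_1=\frac{\pi^2}6+\log^22,\qquad \kappa_2=V+2\kappa_1\log^22 .
$$

**THEOREM 4.1.** *Let the sample be iid with a bounded continuous density $f$, and let $\lambda=\lambda_n\to\infty$ be nonrandom.*

(i) *If $\lambda/n^{3/2}\to c\in[0,\infty]$, then*

$$
\Pr(\text{every observation is an atom of }\hat F)\to\exp\Big(-\kappa_1c^{-2}\int f^3\Big).
$$

(ii) *If $\lambda/n^{5/4}\to c\in[0,\infty]$, then*

$$
\Pr(\hat F\text{ has a closed form})\to\exp\Big(-\kappa_2c^{-4}\int f^5\Big).
$$

*The limits are read as $0$ for $c=0$ and as $1$ for $c=\infty$.*

**PROOF.** Put $L=10\log n$, and call a spacing *short* if it is at most $L$. A *cluster* is a maximal run of observations joined by short spacings. The *isolated problem* for a cluster treats it as the whole sample. A vector of positive spacings is *regular* if, in its isolated problem, $\Psi<1$ at every omitted point. For a large absolute constant $C$ and $q=2,4$, let

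$$
A_q=\{\delta\in(0,\infty)^q:\ \min_i\delta_i\le C\exp(-\max_i\delta_i/3)\}.
$$

This set has finite volume. It is also a *lower set*, that is, it is closed under decreasing coordinates.

**LEMMA 4.2.** *Consider clusters of at most five observations.*

(a) *The regular vectors form an open set of full measure, on which the ranks of the atoms of the isolated problem are locally constant. For large $n$, a cluster whose spacing vector lies in a fixed compact set of regular vectors has the same atoms under $\hat F$ as in its isolated problem.*

(b) *Let $n$ be large and let the spacings of the cluster be at least $1/n$. A cluster of size one or two has no omitted point, and one of size three or four has at most two. If a cluster of size three or five has at most two atoms, its spacing vector lies in $A_2$ or $A_4$ respectively. This last assertion also holds for the isolated problem.*

**PROOF.** Since $\sum P_j=n$ and $H_i\ge1$, the observations outside a cluster contribute at most $n^{-9}$ to $H$ and to $\Psi$ inside it. For an atom in the cluster,

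$$
P_j=\sum_iP_je^{-|u_i-u_j|}/H_i\le5+n^{-8}\le6 .
$$

(a) Take a sequence of clusters with $n\to\infty$, or of isolated problems, whose spacing vectors converge to a positive vector. Any limit of their weights satisfies (2.2) for the limiting isolated problem, so it is the unique solution of that problem. The strict inequalities $P_j>0$ and $\Psi(u_j)<1$ therefore persist. This gives every assertion except full measure.

For fixed $S$ and $l\notin S$, the value $\Psi(u_l)$ computed from $P^S$ is a real analytic function of the spacings, by Lemma 2.2. When all spacings tend to infinity, $H_l\to0$ by (2.6), so $\Psi(u_l)\to\infty$. Hence $\{\Psi(u_l)=1\}$ is a null set.

(b) Let $T$ be a run of $k$ observations in the cluster. Suppose that all other observations contribute at most $\varepsilon$ to $H$ and to $\Psi$ on $T$, where $\varepsilon$ is small. Then $T$ contains an atom, because $H_i\ge1$. If it contains only one, say $u_j$, then

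$$
1/H_i=\{1+O(\varepsilon)\}e^{|u_i-u_j|}/P_j\qquad(i\in T),
$$

and $\Psi(u_j)=1$ gives $k/P_j=1+O(\varepsilon)$.

Suppose also that $k$ is even. At least half of $T$ then lies strictly on one side of $u_j$. At the neighbor of $u_j$ on that side, at distance $\delta$, we have

$$
1\ge\Psi\ge\{1-O(\varepsilon)\}\cosh\delta .
$$

Thus $\delta=O(\varepsilon^{1/2})$. When $T$ is the whole cluster we may take $\varepsilon=n^{-9}$, and this contradicts $\delta\ge1/n$. So every cluster has an atom, and clusters of even size have at least two.

Finally, take a cluster of size three or five with at most two atoms, and cut it at its largest spacing $\ell$. Bounded values of $\ell$ are covered by the choice of $C$. For large $\ell$, apply the argument above to both parts with $\varepsilon=24e^{-\ell}+n^{-9}$. Each part has exactly one atom, and one part has even size. Since $\ell\le L$, some spacing is $O(\varepsilon^{1/2})=O(e^{-\ell/3})$. For the isolated problem the term $n^{-9}$ is absent and the proof is the same. ∎

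*The isolated problems of sizes three and five.* For three observations put $b=\tanh(\delta_1/2)$ and $b'=\tanh(\delta_2/2)$. Formula (3.5) gives $P_2\ge1$ and

$$
P_1=1-\frac{(1-b)(1-b')}{2b(b+b')},
$$

with the symmetric expression for $P_3$. Thus $P_1\le0$ exactly when $\delta_1\le\log(1+2e^{-\delta_2})$, and $P_1\le P_3$ when $\delta_1\le\delta_2$. The region in which some point is omitted has area

$$
2\int_0^\infty\min\{v,\log(1+2e^{-v})\}\,dv=\log^22+2\int_0^\infty\log(1+e^{-v})\,dv=\kappa_1 .
$$

The middle point is never omitted. The support $\{1\}$ would give $\Psi(u_2)=(e^{-\delta_1}+2e^{\delta_1})/3>1$, and $\{3\}$ is similar. A maximizer with support $\{1,3\}$ would, by concavity, maximize $\Lambda$ under the single constraint $P_2\ge0$. But the unconstrained maximizer has $P_2\ge1$.

Both ends are omitted exactly when $(2e^{-\delta_i}+e^{\delta_i})/3\le1$ for $i=1,2$, that is, when $\delta_1,\delta_2\le\log2$. This region has area $\log^22$. By symmetry, the region in which only a specified end is omitted has area $\pi^2/12$.

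For five observations with spacings in $[0.1,0.2]$, put all the mass at the median. At distance $v\in(0,0.4]$ from the median, $\Psi\le(3e^{-v}+2e^v)/5<1$. These vectors are therefore regular, with $S=\{3\}$. Since $\{0,3,6\}$ has degree nine, $V>0$. A block of degree at least five needs at least three omitted points, so $V\le|A_4|<\infty$.

*Two facts about spacings.* Let $M=\sup f$, and let $F_0$ be the distribution function of $f$. The uniform spacing $F_0(x_{i+1})-F_0(x_i)$ is at most $M\delta_i/\lambda$, and any $q$ uniform spacings have joint density at most $n^q$. For distinct indices and a lower set $A$, it follows that

$$
\Pr\{(\delta_{i_1},\dots,\delta_{i_q})\in A\}\le(Mn/\lambda)^q|A|. \tag{4.1}
$$

Next let $I$ be a finite union of compact intervals on which $f>0$, and put $\xi_i=F_0^{-1}(i/n)$. Represent the uniform spacings as independent standard exponential variables $Z_i$ divided by their sum. The law of large numbers and the mean value theorem give

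$$
\delta_i=\{1+o_P(1)\}\tilde\delta_i,\qquad \tilde\delta_i=\frac{\lambda Z_i}{nf(\xi_i)}, \tag{4.2}
$$

uniformly over those $i$ with $\xi_i\in I$.

*The case $c>0$.* Let $q=2$ in (i) and $q=4$ in (ii), so that $n^{q+1}/\lambda^q\to c^{-q}$. By (4.1), the following hold with probability tending to one:

- all spacings are at least $1/n$;
- the first and last spacings are not short;
- no twelve consecutive spacings include $q+1$ short ones.

We work on this event, on which clusters have at most $q+1$ points. By Lemma 4.2, the event in (i) fails exactly when some cluster of size three has an omitted point.

By Theorem 3.1, the event in (ii) almost surely fails exactly when some block has degree at least five. Such a block has at least three omitted points, and consecutive ones are separated by at most one atom. If they all lie in one cluster, that cluster has size five and its atoms are as in the definition of $V$.

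Otherwise, by Lemma 4.2 and the bound on short spacings, they lie in exactly two clusters, both of size three. These clusters are adjacent or are separated by one observation. Their spacings are

$$
(\delta_i,\delta_{i+1},\delta_{i+3},\delta_{i+4})\qquad\text{or}\qquad(\delta_i,\delta_{i+1},\delta_{i+4},\delta_{i+5}).
$$

When both clusters have the atoms of their isolated problems, the degree is at least five exactly when the two facing ends and at least one other end are omitted. For each of the two placements, the corresponding region has volume

$$
(\pi^2/12+\log^22)^2-(\pi^2/12)^2=\kappa_1\log^22 .
$$

Call a configuration of any of these kinds *bad*. Each is specified by $q$ spacings, and forces them into a lower set $A$ of finite volume, namely $A_2$, $A_4$ or $A_2\times A_2$. By (4.1), the expected number of bad configurations starting in a given set of $\gamma n$ ranks is $O(\gamma n^{q+1}/\lambda^q)$. This settles $c=\infty$. For finite $c$ it lets us keep only the ranks with $\xi_i\in I$, where $\int_If>1-\gamma$, at a cost of $O(\gamma)$ in probability.

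For each kind of configuration, let $\mathcal B\subset A$ be the region that is bad when the clusters are given the atoms of their isolated problems. Choose a compact set $Q$ of regular vectors, or of pairs of them, with $|2A\setminus Q|<\gamma$. Each $\tilde\delta_i$ has density at most $Mn/\lambda$. So with probability $1-O(\gamma)$, no configuration has its vector $\tilde\delta$ in $2A\setminus Q$.

If $\tilde\delta\notin2A$, then (4.2) gives $\delta\notin A$, and the configuration is not bad. If $\tilde\delta\in Q$, then (4.2) and Lemma 4.2(a), applied to a compact neighborhood of $Q$, show that it is bad exactly when $\tilde\delta\in\mathcal B$. Up to an error of $O(\gamma)+o(1)$, we may therefore count the events $\{\tilde\delta\in\mathcal B\cap Q\}$.

The probability of such an event at rank $i$ is $\{1+o(1)\}|\mathcal B\cap Q|\{nf(\xi_i)/\lambda\}^q$, uniformly in $i$. These probabilities have a sum tending to

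$$
c^{-q}|\mathcal B\cap Q|\int_If^{q+1}.
$$

We apply Theorem 1 of Arratia, Goldstein and Gordon (1989). If each event $\mathcal E_\alpha$ is independent of the family of events outside a neighborhood $N_\alpha$, then the probability that none occurs differs from $\exp(-\sum\Pr\mathcal E_\alpha)$ by at most

$$
\sum_\alpha\sum_{\beta\in N_\alpha}\Pr\mathcal E_\alpha\Pr\mathcal E_\beta+\sum_\alpha\sum_{\beta\in N_\alpha\setminus\{\alpha\}}\Pr(\mathcal E_\alpha\cap\mathcal E_\beta).
$$

Here the neighborhoods have bounded size, and two distinct events together bound at least $q+1$ of the $\tilde\delta_i$. The error is thus $O(n(n/\lambda)^{q+1})\to0$. The volumes $|\mathcal B|$ add up to $\kappa_1$ in (i) and to $\kappa_2$ in (ii). Letting $\gamma\to0$ gives both limits.

*The case $c=0$.* Fix a compact interval $I$ on which $f>0$. We shall exhibit patterns of consecutive spacings that rule out the event in question. By (4.2), it suffices to find the pattern among the independent $\tilde\delta_i$, with its defining intervals shrunk by a fixed small proportion. There are of order $n$ disjoint windows. So the pattern occurs with probability tending to one whenever $n$ times its least probability in one window tends to infinity.

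For (i), put $\gamma=\min(\lambda/n,1/20)$, and require $\delta_{i-1}\ge30\gamma$ and $\delta_i,\delta_{i+1}\le2\gamma$. The probability in one window is at least a constant times $\min\{1,(n/\lambda)^2\}$, which suffices. In (3.5) we then have $a\ge10\gamma$ and $b,b'\le\gamma$. Hence $H_i\le1/(5\gamma)$ and $H_{i+1}\ge1/\gamma$ for the solution with full support, and (2.5) gives

$$
P_i\le1+\frac1{200\gamma^2}-\frac4{25\gamma^2}<0 .
$$

So some observation is omitted.

For (ii), we may pass to subsequences and treat two ranges separately. Suppose first that $\lambda\ge n^{1.04}$. Require four spacings in $[0.1,0.2]$, flanked by two that exceed $L$. The probability in one window is of order $(n/\lambda)^4$, which suffices. By Lemma 4.2(a), the median is the only atom of this cluster. There are atoms on both sides of the cluster, since otherwise an adjacent observation would have $H_i\le n^{-9}$. The block of the median thus has degree at least nine.

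Suppose next that $\lambda\le n^{1.04}$. If $z$ is the last atom on the $u$-scale and $v>z$, then

$$
1\ge\Psi(v)\ge\#\{i:u_i\ge v\}\,e^{v-z}/H(z),\qquad H(z)\le n .
$$

The fraction of observations beyond $v$ is therefore at most $e^{z-v}$, and the same holds on the left. Now $f$ has positive mass beyond each end of $I$, and $\lambda\to\infty$. So with probability tending to one, a fixed neighborhood of $I$ lies between the extreme atoms.

Put $\gamma=\min(\lambda/n,1/200)$. Require ten spacings of at most $2\gamma$, followed by ten in $[8\gamma,9\gamma]$. The probability in one window is at least a constant times $n^{-0.8}$, which suffices.

Suppose that this pattern occurs and that all degrees are at most four. For each of the two runs of ten spacings, consider the block spanning its middle observation. By Remark 3.1 this block lies strictly inside the run, and it is neither the first block nor the last. By (3.1), its $y_r$ add up to the number of observations that it spans. By (2.6), they also add up to $\sum_j\bar c_jH_j$, taken over those observations, where

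$$
\bar c_j=\tfrac12\{\tanh(\delta_{j-1}/2)+\tanh(\delta_j/2)\}.
$$

In the first run $\bar c_j\le\gamma$, so some $H_j\ge1/\gamma$. In the second run $\bar c_j\ge3\gamma$, so some $H_k\le1/(3\gamma)$. But $\log H$ is Lipschitz with constant one, and $|u_j-u_k|\le110\gamma<1$. This gives $H_j/H_k<3$, a contradiction. Some block therefore has degree at least five, and Theorem 3.1 completes the proof. ∎

The last result concerns the sieve estimate of the density, $\hat\alpha(x)=\frac\lambda2\sum_jp_je^{-\lambda|x-x_j|}$.

**COROLLARY 4.3.** *Let $f$ be bounded and continuous, and let $\lambda_n\to\infty$ be nonrandom. If $\int|\hat\alpha-f|\to0$ in probability, then the probability that $\hat F$ has a closed form tends to zero.*

**PROOF.** Suppose that $\lambda/n\to\infty$ along a subsequence. The intervals of radius $(n\lambda)^{-1/2}$ about the observations have total length tending to zero. They carry $\hat\alpha$-mass at least $1-\exp\{-(\lambda/n)^{1/2}\}$. Along that subsequence $\int|\hat\alpha-f|\to2$, contrary to the hypothesis. Hence $\lambda=O(n)$, and Theorem 4.1(ii) applies with $c=0$. ∎
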